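\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\qed{\hfill$\Box$}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\head}[1]{\medskip\noindent{\em #1}\ }

\title{Unified Error Exponents for Irreducible Hidden Markov Sources:\\
Polynomial Accuracy at Almost Every Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a finite set, and cover $A^n$ by balls of radius $D$, in a
single-letter distortion measure, whose centers have total mass at most
$2^{nR}$. Kontoyiannis and Sezer found the best exponent of the uncovered
probability when the probability and the mass are both products. We determine
it when both have memory. The source may be any stationary hidden Markov process
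with a finite irreducible state chain, and the mass may be any positive function
that is multiplicative up to a constant factor. The exponent is an infimum of
relative entropy rates over stationary processes. For every $D$, and almost
every $R$ at which the exponent is finite, we show that it gives the optimal
error probability to within a factor polynomial in $n$. Corollaries include
Marton's lossy compression exponent for these sources, an explicit exponent for
the binary symmetric Markov source at high rates, and a converse to measure
concentration for Markov chains with positive transition probabilities.
\end{abstract}

\section{Introduction}

Take a finite alphabet $A$ and a distortion function
$\rho:A\times A\to[0,\infty)$ with a zero in every row and with maximum
$\Dmax>0$. For words $x,y$ of equal length put $d(x,y)=\sum_i\rho(x_i,y_i)$. A
set $C\subset A^n$ covers, within distortion $D\geq0$, the set
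$$[C]_D=\{x\in A^n:\ d(x,y)\leq nD\ \text{ for some }y\in C\}.$$
Let $P$ be the law of a stationary process on $A$. We write $P_n$ for its
marginal on $A^n$, and $P(u)$ for the probability of a word $u$. Let $M$ be a
positive ``mass'' function on words, with $M(C)=\sum_{y\in C}M(y)$. Both $P$ and
$M$ equal $1$ on the empty word, and logarithms are to base 2. Our subject is
the smallest error probability allowed by a given mass,
$$\eps_n(R,D)=\min\big\{1-P_n([C]_D):\ C\subset A^n,\ M(C)\leq 2^{nR}\big\}.$$

For product $P$ and product $M$, Kontoyiannis and Sezer \cite{ks} found the
optimal error exponent in this problem. Their theorem unifies the exponents of
Hoeffding \cite{hoeffding} and Marton \cite{marton74} with a converse to measure
concentration. Here we replace the product structure by the following
conditions. There are constants $K\geq2$ and $\tau\geq0$ such that, for all
words $u,v$:
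\begin{itemize}
\item[(P1)] $P(uv)\leq K\,P(u)P(v)$;
\item[(P2)] $P(uwv)\geq K^{-1}P(u)P(v)$ for some word $w$ of length
$|w|\leq\tau$, which may depend on $u,v$;
\item[(P3)] either $P(u)=0$ or $P(u)\geq K^{-|u|}$;
\item[(M)] $K^{-1}M(u)M(v)\leq M(uv)\leq K\,M(u)M(v)$.
\end{itemize}
The first two are uniform versions of the upper and selective lower decoupling
conditions of Cuneo, Jak\v{s}i\'c, Pillet and Shirikyan \cite{cjps}.

Conditions (P1)--(P3) hold for every {\em irreducible hidden Markov source}. By
this we mean the output $\{X_i\}$ of a memoryless channel driven by a
stationary, irreducible, finite Markov chain $\{S_i\}$. Periodicity and zero
probabilities are allowed. Indeed, (P1) holds because
$\Pr\{v\mid S_1=\sigma\}\leq P(v)/\Pr\{S_1=\sigma\}$ for each state $\sigma$. For
(P2), take the likeliest value $\sigma$ of $S_{|u|+1}$ given $u$, and a state
$\sigma'$ with $\Pr\{v\mid S_1=\sigma'\}\geq P(v)$. Then let $w$ be a possible
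output along a shortest path from $\sigma$ to $\sigma'$. Finally, (P3) holds
because $P(u)$ is a sum of products of $2|u|$ parameters. Condition (M) holds
for product masses, and for the law of a stationary Markov chain with positive
transition probabilities.

\head{Example: Covering a Binary Markov Chain.}

Let $P$ be the symmetric Markov chain on $\{0,1\}$ that changes state with
probability $p\in(0,1/2)$. Let $\rho$ be Hamming distortion and $M\equiv1$, so
that $C$ is a codebook of at most $2^{nR}$ words. Gray \cite{gray} evaluated the
rate-distortion function of this source for $D$ up to
\begin{equation}\label{eq:Dc}
D_c(p)=\tfrac12\Big(1-\sqrt{1-p^2/(1-p)^2}\Big).
\end{equation}
For $D_c(p)<D<1/2$ no closed form is known, and neither is the optimal
reproduction process.

One can approach $\eps_n(R,D)$ by applying the method of types to blocks of
length $k$. Ignoring the dependence between blocks costs order $n/k$ in
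$\log\eps_n$, and counting types costs about $2^{O(k)}\log n$. The resulting
uncertainty in $\log\eps_n$ is of order $n/\log n$. We reduce it to $O(\log n)$
at almost every rate, which is the accuracy that types give for memoryless
sources. For every $D<1/2$ we also evaluate the exponent on an interval of
rates; see Corollary~2.

\section{Results}

As in \cite{ks}, let $E(R,D)$ be the supremum of
$\liminf_n-\frac1n\log[1-P_n([C_n]_D)]$ over all sequences $C_n\subset A^n$ with
$\limsup_n\frac1n\log M(C_n)\leq R$. For a distribution $Q$ on $A^k$, let
$H(Q\|P_k)$ denote relative entropy, and put
$$R_k(D;Q)=\min\big\{I(X;Y)+\EE\log M(Y):\ X\sim Q,\ \EE\,d(X,Y)\leq kD\big\},$$
where $Y$ takes values in $A^k$. For a stationary law $\QQ$ define
$$R(D;\QQ,M)=\lim_{k\to\infty}\frac1kR_k(D;\QQ_k),\qquad
h(\QQ\|P)=\lim_{k\to\infty}\frac1kH(\QQ_k\|P_k).$$
Both limits exist; see Section~3.1. With $\inf\emptyset=\infty$, set
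$$E^*(R,D)=\inf\big\{h(\QQ\|P):\ \QQ\text{ stationary},\ R(D;\QQ,M)>R\big\}.$$

If $P$ and $M$ are products, replacing $\QQ$ by the i.i.d.\ law with the same
first marginal does not increase $h(\QQ\|P)$ or decrease $R(D;\QQ,M)$. In that
case $E^*$ is therefore the single-letter exponent of \cite{ks}. For sources
with memory, the rate needed for the error probability to vanish was studied in
\cite{k01}. Iriyama \cite{iriyama} treated lossy compression exponents of
general sources by information-spectrum methods, which give asymptotic formulas
in terms of arbitrary sequences of distributions. Arikan and Merhav \cite{am}
studied the moments of lossy guessing, including sources with memory. Such
moments correspond to a Legendre transform of the error exponent, whereas the
exponent itself need not be convex, or even continuous \cite{ahlswede}. Without
distortion, the exponents for Markov chains are classical \cite{natarajan}, and
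finite-length bounds are available \cite{wh}. The recent refinements of lossy
coding in \cite{tan} and \cite{tk} concern a fixed error probability, for
memoryless and for Gaussian sources respectively. We know of no earlier estimate
of $\eps_n(R,D)$ to within polynomial factors for general Markov sources and
$D>0$.

Write $\eta_n=(\log n)/n$, and for $s\geq1$ let
$$E_s(R,D)=\inf_{r\geq0}\big[E^*(R-r,D)+sr\big].$$
For a given $D$, call $R$ {\em regular} if $E^*(R,D)<\infty$ and
$|E^*(R',D)-E^*(R,D)|=O(|R'-R|)$ as $R'\to R$. Since $E^*$ is nondecreasing in
$R$, Lebesgue's differentiation theorem shows that almost every $R$ with
$E^*(R,D)<\infty$ is regular.

\head{Theorem.}
Assume (P1)--(P3) and (M). There is a constant $c$, depending only on $\rho$,
$P$ and $M$, such that the following hold for all $D\geq0$ and $R\in\RL$.
\begin{itemize}
\item[(a)] (Converse) For all $n\geq2$,
$$\eps_n(R,D)\ \geq\ n^{-c}\,2^{-nE^*(R+c\eta_n,D)}.$$
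\item[(b)] (Direct part) For all $n\geq2$ and $s\geq1$,
$$\eps_n(R+cs\eta_n,D)\ \leq\ n^{c}\,2^{-nE_s(R,D)}.$$
\item[(c)] (Exponent) $E(R,D)=E^*(R,D)$.
\item[(d)] (Polynomial accuracy) If $R$ is regular and $R_n=R+O(\eta_n)$, then,
as $n\to\infty$,
$$-\log\eps_n(R_n,D)=nE^*(R,D)+O(\log n).$$
The implied constant may depend on $R$, $D$ and the sequence $R_n$.
\end{itemize}

\head{Remarks.}

{\em 1. Sharpness.} The order $\log n$ in (d) cannot be lowered in general. For
lossless compression of a biased coin, at a rate strictly between its entropy
and $1$, Stirling's formula shows that $\eps_n$ has order
$n^{-(1+\sigma)/2}2^{-nE^*}$, where $\sigma>0$ is the slope of $E^*$; compare
\cite{cl}. Some restriction on $R$ is also needed. By (a), the conclusion of (d)
fails for $R_n=R-2c\eta_n$ whenever $E^*$ jumps at $R$, and jumps occur already
for memoryless sources \cite{ahlswede}. At all rates we obtain the weaker bound
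(\ref{eq:allrates}) below. We do not determine the coefficient of $\log n$.

\smallskip
{\em 2. Finite-dimensional approximation.} Let $E^*_k(R,D)$ be the infimum of
$\frac1kH(Q\|P_k)$ over distributions $Q$ on $A^k$ with $R_k(D;Q)>kR$. Under the
assumptions of the theorem, there is a constant $c'$ such that for all $k,R,D$,
\begin{equation}\label{eq:approx}
E_k^*(R-c'/k,D)-c'/k\ \leq\ E^*(R,D)\ \leq\ E_k^*(R+c'/k,D)+c'/k .
\end{equation}

{\em 3. Universality.} Fix $\rho$, $R$, $D$ and a mass satisfying (M). One
sequence of sets with $M(C_n)\leq2^{nR}$ has error probability
$2^{-nE^*(R,D)+O(\log n)}$ for every irreducible hidden Markov source for which
$R$ is regular, whatever its number of states. The implied constant depends on
the source. This and (\ref{eq:approx}) are proved in Section~3.4.

\smallskip
{\em 4. Proof.} After a Lagrange multiplier is introduced for the distortion,
the problem is additive up to constants. This locates the convex hull of the
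relevant trade-off, and the difficulty is to reach points between its vertices.
In both parts we do so by exchanging the ends of two optimal words, a familiar
device in variational problems. Neither hybrid can beat the optimum, and
together they are about as good as the two originals, so both are nearly
optimal. Moving the cut then interpolates between the two words. The converse
applies this to source words, and the direct part to codewords.

\head{Example 1: Hypothesis Testing.}

Take Hamming distortion and $D=0$, and let $M$ be the law of a stationary Markov
chain with positive transition probabilities. A set $C$ is then the critical
region of a test of $M$ against $P$, and $R(0;\QQ,M)=-h(\QQ\|M)$. At
significance level $2^{-nr}$, the exponent becomes
$\inf\{h(\QQ\|P):h(\QQ\|M)<r\}$. For Markov $P$ this is the known extension of
Hoeffding's exponent \cite{natarajan,wh}. Our main interest is in $D>0$, as in
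the next two examples.

\head{Example 2: Lossy Data Compression.}

For $M\equiv1$, the function $R(D;\QQ,M)$ is the information rate-distortion
function $R(D;\QQ)$ of the process $\QQ$.

\head{Corollary 1.} (Lossy Data Compression)
Let $P$ be an irreducible hidden Markov source, and let $D\geq0$. The best
excess-distortion exponent of codebooks with asymptotic rate at most $R$ is
$$E^*(R,D)=\inf_{\QQ\,:\,R(D;\QQ)>R}h(\QQ\|P).$$
For almost every $R$ at which this is finite, the best codebook with at most
$2^{nR}$ words has excess-distortion probability $2^{-nE^*(R,D)+O(\log n)}$.

\medskip
The infimum can sometimes be evaluated. Write $H_2(\cdot)$ and
$H_2(\cdot\|\cdot)$ for binary entropy and binary relative entropy, and recall
(\ref{eq:Dc}).

\head{Corollary 2.} (Binary Markov Source)
In the example of the Introduction, let $0\leq D<1/2$ and $p<\alpha<1/2$ satisfy
$H_2(D)<-\log(1-D_c(\alpha))$. Then, at rate $R=H_2(\alpha)-H_2(D)$,
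$$\eps_n(R,D)=2^{-nH_2(\alpha\|p)+O(\log n)}.$$

Since $D_c(\alpha)\to1/2$ as $\alpha\to1/2$, for every $D<1/2$ this covers an
interval of rates ending at $1-H_2(D)$. In particular, it applies at distortion
levels where the rate-distortion function of the source itself has no known
closed form.

\head{Example 3: Measure Concentration for Markov Chains.}

Concentration inequalities for Markov chains, such as Marton's \cite{marton96},
bound $1-P_n([C]_D)$ from above in terms of $P_n(C)$. The choice $M=P$ shows how
small this quantity can be.

\head{Corollary 3.} (Converse Measure Concentration)
Let $P$ be a stationary Markov chain with positive transition probabilities, let
$D\geq0$, and put ${\cal E}^*(r,D)=\inf\{h(\QQ\|P):R(D;\QQ,P)>-r\}$. For almost
every $r$ at which this is finite,
$$\min_{C\,:\,P_n(C)\leq2^{-nr}}\big[1-P_n([C]_D)\big]
=2^{-n{\cal E}^*(r,D)+O(\log n)}.$$

\section{Proof}

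After some preliminaries we prove the converse (a), then the direct part (b),
and finally the remaining statements. In Sections 3.1--3.3, implied constants
depend only on $\rho$, $P$ and $M$. In particular, they do not depend on the
multiplier $\lambda$. Put $\kappa=\log K\geq1$. For each word $u$, fix a word
$u^\circ$ with $d(u,u^\circ)=0$. By (M), $|\log M(y)|=O(|y|)$, and changing one
letter of $y$ changes $\log M(y)$ by $O(1)$.

\subsection{Preliminaries}

For a kernel $F:A^k\times A^k\to[0,\infty)$ and a distribution $q$ on $A^k$,
write $Fq(u)=\sum_yF(u,y)q(y)$. Part (i) of the next lemma is the Kuhn--Tucker
condition for log-optimal portfolios \cite{bc}; see \cite{kz} for its use in
lossy coding. Part (ii) uses the exponential race that underlies the Poisson
functional representation \cite{le}.

\head{Lemma 1.}
(i) Let $\mu$ be a distribution on $A^k$, and let $U$ be the set of $u$ with
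$\mu(u)>0$ and $F(u,\cdot)\not\equiv0$. If $q$ maximizes
$\sum_{u\in U}\mu(u)\log Fq(u)$, then $Fq>0$ on $U$ and
$$\sum_{u\in U}\mu(u)\frac{F(u,y)}{Fq(u)}\leq1\qquad\text{for all }y.$$
(ii) For $k\geq1$ and any $F$ and $q$, there is a distribution $\hat q$ such that
$$Fq(u)\leq O(k^2)\max_yF(u,y)\hat q(y)\qquad\text{for all }u.$$

\noindent{\em Proof.}
(i) The objective is finite at the uniform distribution, so $Fq>0$ on $U$. Now
differentiate it along the segment from $q$ to the point mass at $y$.

(ii) Let $N=4|A|^k$, and let $Z_y$, $y\in A^k$, be independent exponential
variables of mean one. If $Fq(u)>0$, then $\min_yZ_y/(F(u,y)q(y))$ is
exponential with rate $Fq(u)$. So, with probability at least $3/4$,
$$\max_yF(u,y)q(y)/Z_y\geq Fq(u)/\ln N\qquad\text{for all }u.$$
With probability at least $3/4$, all $Z_y\geq1/N$. Since
$\EE\min\{1/Z_y,N\}\leq1+\ln N$, also with probability at least $3/4$ we have
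$\sum_yq(y)\min\{1/Z_y,N\}\leq4(1+\ln N)$. Fix an outcome with all three
properties, and take $\hat q(y)$ proportional to $q(y)/Z_y$. \qed

\medskip
For $\lambda\geq0$ define
$$F_\lambda(u,y)=2^{-\lambda d(u,y)}/M(y),\qquad \ell_q(u)=-\log F_\lambda q(u).$$
By (M),
\begin{equation}\label{eq:F}
K^{-1}\leq\frac{F_\lambda(uu',yy')}{F_\lambda(u,y)F_\lambda(u',y')}\leq K,\qquad
F_\lambda(u,y)\leq2^{O(|u|)},\qquad F_\lambda(u,u^\circ)\geq2^{-O(|u|)}.
\end{equation}
For a distribution $Q$ on $A^k$ let
\begin{equation}\label{eq:J}
J_\lambda(Q)=\min_{(X,Y):\,X\sim Q}\big\{I(X;Y)-\EE\log F_\lambda(X,Y)\big\}
=\min_q\EE_Q\,\ell_q .
\end{equation}
The second equality follows by writing $I(X;Y)=\min_qH(P_{XY}\|Q\times q)$ and
minimizing over the channel first. Thus $J_\lambda$ is concave and upper
semicontinuous in $Q$, and nondecreasing in $\lambda$. By (\ref{eq:F}),
$|J_\lambda(Q)|=O(k)$. Mutual information is convex in the channel, so the
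minimax theorem gives
\begin{equation}\label{eq:dual}
R_k(D;Q)=\sup_{\lambda\geq0}\big[J_\lambda(Q)-\lambda kD\big].
\end{equation}

Let $Q'$ and $Q''$ be the marginals of $Q$ on the first $j$ and the last $k-j$
letters. Product channels and (M) give the first inequality below.
Subadditivity of entropy and (P1) give the second:
\begin{equation}\label{eq:sub}
\begin{aligned}
J_\lambda(Q)&\leq J_\lambda(Q')+J_\lambda(Q'')+\kappa,\\
H(Q\|P_k)&\geq H(Q'\|P_j)+H(Q''\|P_{k-j})-\kappa.
\end{aligned}
\end{equation}
The first inequality holds equally for $R_k(D;\cdot)$. By Fekete's lemma, for
stationary $\QQ$ the limits $R(D;\QQ,M)$, $h(\QQ\|P)$ and
$\bar J_\lambda(\QQ)=\lim_kJ_\lambda(\QQ_k)/k$ exist, and
\begin{equation}\label{eq:fekete}
R_k(D;\QQ_k)\geq kR(D;\QQ,M)-\kappa,\qquad H(\QQ_k\|P_k)\leq k\,h(\QQ\|P)+\kappa.
\end{equation}
By (P3), $h(\QQ\|P)$ is either infinite or at most $\kappa$.

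As in Jitsumatsu's computation of Marton's exponent \cite{jitsumatsu}, we work
with the inverse of the exponent at a fixed $\lambda$. For $e,E\geq0$ put
\begin{align*}
\Phi_{k,\lambda}(e)&=\max\{J_\lambda(Q):H(Q\|P_k)\leq e\},\\
\phi_\lambda(E)&=\sup\{\bar J_\lambda(\QQ):h(\QQ\|P)\leq E\},\\
R^*(E,D)&=\sup\{R(D;\QQ,M):h(\QQ\|P)\leq E\}.
\end{align*}
Since $\bar J_\lambda$ is concave and $h(\cdot\|P)$ is convex, $\phi_\lambda$ is
concave. It is nondecreasing in both $E$ and $\lambda$, and by (\ref{eq:dual}),
\begin{equation}\label{eq:weak}
\phi_\lambda(E)-\lambda D\leq R^*(E,D).
\end{equation}
The function $\EE_Q\ell_q$ is continuous, linear in $Q$ and convex in $q$. It
therefore has a saddle point $(Q,q)$ with $H(Q\|P_k)\leq e$, that is,
\begin{equation}\label{eq:saddle}
\EE_{\tilde Q}\,\ell_q\ \leq\ \EE_Q\,\ell_q=\Phi_{k,\lambda}(e)\ \leq\
\EE_Q\,\ell_{\tilde q}
\end{equation}
for all $\tilde q$ and all $\tilde Q$ with $H(\tilde Q\|P_k)\leq e$.

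The next lemma passes from blocks to stationary laws. It combines gluing by
connecting words, as in \cite{cjps}, with the usual averaging over shifts.

\head{Lemma 2.}
There is a constant $c_0\geq0$ such that, for all $k\geq1$ and $\lambda,e\geq0$,
$$\Phi_{k,\lambda}(e)\leq k\,\phi_\lambda\big((e+c_0)/k\big)+c_0.$$

\noindent{\em Proof.}
Let $H(Q\|P_k)\leq e$, and let $U=(U_1,\ldots,U_m)$ consist of independent words
with law $Q$. Applying (P2) from left to right, choose words $W_i$ of length at
most $\tau$, as functions of $U$, so that $Z=U_1W_1U_2\cdots W_{m-1}U_m$ has
$P(Z)\geq K^{-m}\prod_iP(U_i)$. Write $Z=X\Theta$ with $|X|=N=mk$, and let
$Q^{(m)}$ be the law of $X$.

The variable $T=(W_1,\ldots,W_{m-1},\Theta)$ takes $2^{O(m)}$ values, and
$(X,T)$ determines $U$. Hence the entropy of $X$ is at least that of $U$ minus
$O(m)$. Since $P(X)\geq P(Z)$, for a suitable constant $c_0$,
\begin{equation}\label{eq:glueH}
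H(Q^{(m)}\|P_N)\leq m(e+c_0).
\end{equation}
Generate $Y$ from $X$ by a channel attaining $J_\lambda(Q^{(m)})$. Delete from
$Y\Theta^\circ$ the positions occupied by the $W_i$ in $Z$. This leaves words
$\hat U_1,\ldots,\hat U_m$ that are functions of $(Y,T)$ and satisfy
$$\sum_id(U_i,\hat U_i)\leq d(X,Y),\qquad
\sum_i\log M(\hat U_i)\leq\log M(Y)+O(m).$$
By independence of the $U_i$, we have
$\sum_iI(U_i;\hat U_i)\leq I(U;Y,T)\leq I(X;Y)+O(m)$. After enlarging $c_0$,
\begin{equation}\label{eq:glueJ}
J_\lambda(Q^{(m)})\geq m\big(J_\lambda(Q)-c_0\big).
\end{equation}

For fixed $l$ and large $m$, let $\bar Q^{(m)}_l$ be the average of the
marginals of $Q^{(m)}$ on the $N-l+1$ windows of length $l$. For each of the $l$
possible offsets, cut $\{1,\ldots,N\}$ into consecutive windows and at most two
shorter end pieces, and apply (\ref{eq:sub}). Each window occurs for exactly one
offset. Summing over the offsets and using convexity and concavity,
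\begin{align*}
l\,H(Q^{(m)}\|P_N)&\geq(N-l+1)\big[H(\bar Q_l^{(m)}\|P_l)-\kappa\big]-O(l),\\
l\,J_\lambda(Q^{(m)})&\leq(N-l+1)\big[J_\lambda(\bar Q_l^{(m)})+\kappa\big]+O(l^2).
\end{align*}
Along a subsequence of $m$, the laws $\bar Q_l^{(m)}$ converge for every $l$ to
the marginals of a stationary law $\QQ$. Let $m\to\infty$ along it, using
semicontinuity, (\ref{eq:glueH}) and (\ref{eq:glueJ}), and then let
$l\to\infty$. This gives $h(\QQ\|P)\leq(e+c_0)/k$ and
$\bar J_\lambda(\QQ)\geq(J_\lambda(Q)-c_0)/k$. \qed

\subsection{The converse}

Fix $\lambda\geq0$. Call a pair $(e,a)\in\RL^2$ {\em $k$-hard} if some
distribution $\nu$ on $A^k$ satisfies
\begin{equation}\label{eq:hard}
\nu(x)\leq2^eP(x)\quad\text{for all }x,\qquad
\sum_x\nu(x)F_\lambda(x,y)\leq2^{-a}\quad\text{for all }y.
\end{equation}
Hardness is preserved when $e$ is increased or $a$ is decreased. If $(e,a)$ is
$n$-hard, then $\nu([C]_D)\leq M(C)2^{\lambda nD-a}$ for every $C\subset A^n$.
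Consequently,
\begin{equation}\label{eq:use}
\log M(C)\leq a-\lambda nD-1\quad\Longrightarrow\quad1-P_n([C]_D)\geq2^{-e-1}.
\end{equation}

\head{Lemma 3.}
If $(e,a)$ is $j$-hard and $(e',a')$ is $(n-j)$-hard, then
$(e+e'+c_1,\,a+a'-c_1)$ is $n$-hard, where $c_1=O(1)$.

\head{Proof.}
Let $U,U'$ be independent, with laws that witness the two hypotheses. There are
$O(1)$ words of length at most $\tau$. By (P2), for one such word $w$ the event
$\{P(UwU')\geq P(U)P(U')/K\}$ has probability bounded below by a positive
constant. Let $\tilde\nu$ be the law of $UwU'$ conditional on this event. By
(\ref{eq:F}), it satisfies (\ref{eq:hard}) at length $n+|w|$ for the pair
$(e+e'+O(1),\,a+a'-O(1))$.

Let $\nu$ be the marginal of $\tilde\nu$ on the first $n$ letters. The first
condition in (\ref{eq:hard}) passes to marginals. For the second, (\ref{eq:F})
gives
$$\sum_x\nu(x)F_\lambda(x,y)
\leq O(1)\sum_{z\in A^{|w|}}\sum_x\tilde\nu(xz)F_\lambda(xz,yz^\circ)
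\leq O(1)\,2^{-a-a'}.$$
\qed

\head{Lemma 4.}
Let $n\geq2$, $0<e_*\leq\kappa(n+1)$ and $a_*=\Phi_{n,\lambda}(e_*)$. Then the
pair $(e_*+O(\log n),\,a_*-O(\log n))$ is $n$-hard.

\head{Proof.}
{\em Step 1: A supporting line.} Let $(Q,q)$ be a saddle point as in
(\ref{eq:saddle}), for $k=n$ and $e=e_*$. Since $e_*>0$, Slater's condition
holds for the constraint $H(\tilde Q\|P_n)\leq e_*$. So there is $t\geq0$ such
that $Q$ maximizes $\EE_{\tilde Q}\ell_q-tH(\tilde Q\|P_n)$ over all
$\tilde Q\ll P_n$, and the maximum is $a_*-te_*$. Put
$$\Psi(e,a)=(a-a_*)-t(e-e_*).$$
If $\nu$ satisfies (\ref{eq:hard}) at length $n$, then $H(\nu\|P_n)\leq e$, and
$\EE_\nu\ell_q\geq a$ by Jensen's inequality. Therefore
\begin{equation}\label{eq:line1}
\Psi(e,a)\leq0\qquad\text{for every $n$-hard pair }(e,a).
\end{equation}
On the support of $Q$, define $e(x)=\log[Q(x)/P(x)]$ and $a(x)=\ell_q(x)$. If
$t>0$, then $Q$ is proportional to $P_n2^{\ell_q/t}$. If $t=0$, then $Q$ is
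carried by the maximizers of $\ell_q$ on the support of $P_n$. In both cases
$a(x)-te(x)$ is constant on the support of $Q$, and so
\begin{equation}\label{eq:line2}
\Psi(e(x),a(x))=0\qquad\text{whenever }Q(x)>0.
\end{equation}

{\em Step 2: Most words can be cut anywhere.} Let $X\sim Q$. For $0\leq j\leq n$,
let $Q_j'$ and $Q_j''$ be the laws of $X_1^j$ and $X_{j+1}^n$. Let $q_j'$ and
$q_j''$ be corresponding minimizers in (\ref{eq:J}), chosen with $q_n'=q_0''=q$.
Put
$$e_j'(x)=\log\frac{Q_j'(x_1^j)}{P(x_1^j)},\qquad a_j'(x)=\ell_{q_j'}(x_1^j),$$
and define $e_j''(x)$ and $a_j''(x)$ likewise from $x_{j+1}^n$. These quantities
are zero for an empty piece. Given $\gamma\geq1$, call $x$ {\em good} if
$Q(x)>0$ and the following hold at $x$ for all $j$:
\begin{itemize}
\item[(G1)] $(e_j'+\gamma,a_j'-\gamma)$ is $j$-hard, and
$(e_j''+\gamma,a_j''-\gamma)$ is $(n-j)$-hard;
\item[(G2)] $e_j'+e_j''-e\leq\gamma$ and $a-a_j'-a_j''\leq\gamma$;
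\item[(G3)] $a_{j+1}'-a_j'\leq\gamma$ and $a_{j+1}''-a_j''\leq\gamma$, if $j<n$.
\end{itemize}
We bound the probability that $X$ is not good. By Lemma 1(i),
\begin{equation}\label{eq:kt}
\EE\big[2^{a_j'(X)}F_\lambda(X_1^j,y)\big]\leq1\quad\text{for all }y,
\qquad\text{hence}\qquad
\EE\,2^{a_j'(X)-\ell_{\tilde q}(X_1^j)}\leq1\quad\text{for all }\tilde q.
\end{equation}
The same holds for suffixes.

Each of the four differences $\xi$ in (G2) and (G3) has $\EE\,2^\xi=O(1)$. For
the first, this follows directly from (P1). For the other three, use
(\ref{eq:kt}) and (\ref{eq:F}) with the following choices of $\tilde q$.
\begin{itemize}
\item The product $q_j'\times q_j''$ has
$\ell_{\tilde q}(x)\leq a_j'+a_j''+\kappa$.
\item The law $q_j'$ followed by a uniform letter has
$\ell_{\tilde q}(x_1^{j+1})\leq a_j'+O(1)$.
\item The law $q_j''$ with its first letter deleted has
$\ell_{\tilde q}(x_{j+2}^n)\leq a_j''+O(1)$.
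\end{itemize}
By Markov's inequality, (G2) or (G3) fails with probability $O(n2^{-\gamma})$.

For (G1), write $u=x_1^j$. From (P3), (\ref{eq:F}), and (\ref{eq:kt}) with
$y=u^\circ$,
\begin{equation}\label{eq:range}
\log Q_j'(u)\leq e_j'\leq\kappa n,\qquad-O(n)\leq a_j'\leq O(n)-\log Q_j'(u).
\end{equation}
Discard the words $u$ with $Q_j'(u)<2^{-\gamma}|A|^{-n}$, whose total probability
is at most $2^{-\gamma}$. Sort the others into $O((n+\gamma)^2)$ classes by the
integer parts of $e_j'$ and $a_j'$, and discard the classes of probability less
than $2^{1-\gamma}$. If $u$ remains, let $\nu$ be $Q_j'$ conditioned on the class
of $u$. By the definition of $e_j'$ and by (\ref{eq:kt}), $\nu$ satisfies
(\ref{eq:hard}) for the pair $(e_j'(x)+\gamma,a_j'(x)-\gamma)$. Suffixes are
treated in the same way.

Thus the event $B$ that $X$ is not good has probability
$\beta=O(n(n+\gamma)^22^{-\gamma})$. Take $\gamma$ to be a large constant
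multiple of $\log n$, so that $\beta\leq1/n$ and $\gamma\geq c_1$.

The log-sum inequality gives $\EE[e(X);B]\geq\beta\log\beta\geq-1$. By
(\ref{eq:range}),
$$\EE[a(X);B]\leq\beta\,O(n)+\beta\log(|A|^n/\beta)=O(1).$$
Also $\EE\,e(X)\leq e_*$ and $\EE\,a(X)=a_*$, where $e_*$ and $|a_*|$ are $O(n)$.
Conditional on $X$ being good, the mean of $e(X)$ is therefore at most
$e_*+O(1)$, and that of $a(X)$ is at least $a_*-O(1)$. These constants do not
depend on $\gamma$. If the multiple of $\log n$ is large enough, there are good
words $x^-$ and $x^+$ with
$$e(x^-)\leq e_*+\gamma,\qquad a(x^+)\geq a_*-\gamma.$$

{\em Step 3: Exchanging ends.} Put
$$e_j=e_j'(x^+)+e_j''(x^-),\qquad a_j=a_j'(x^+)+a_j''(x^-),$$
and define $\tilde e_j,\tilde a_j$ with $x^+$ and $x^-$ interchanged. By (G1) and
Lemma 3, both $(e_j+3\gamma,a_j-3\gamma)$ and
$(\tilde e_j+3\gamma,\tilde a_j-3\gamma)$ are $n$-hard. So (\ref{eq:line1}) gives
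$\Psi(\tilde e_j,\tilde a_j)\leq3\gamma(1+t)$. On the other hand, (G2) and
(\ref{eq:line2}) give
$\Psi(e_j,a_j)+\Psi(\tilde e_j,\tilde a_j)\geq-2\gamma(1+t)$. Hence
$\Psi(e_j,a_j)\geq-5\gamma(1+t)$, that is,
\begin{equation}\label{eq:near}
t\,(e_j-e_*-5\gamma)\leq a_j-a_*+5\gamma\qquad\text{for all }j.
\end{equation}

If $a_0\geq a_*-5\gamma$, take $j=0$, and recall that
$e_0=e(x^-)\leq e_*+\gamma$. Otherwise, since $a_n=a(x^+)\geq a_*-\gamma$, there
is $j<n$ with $a_j<a_*-5\gamma\leq a_{j+1}$. By (G3), $a_j\geq a_*-7\gamma$. The
right side of (\ref{eq:near}) is negative for this $j$, so $e_j<e_*+5\gamma$. In
both cases $(e_*+8\gamma,a_*-10\gamma)$ is $n$-hard. \qed

\head{Proof of (a).}
Let $\QQ$ be stationary with $h(\QQ\|P)<\infty$, and set
$e_*=nh(\QQ\|P)+\kappa$. By (\ref{eq:dual}) and (\ref{eq:fekete}), there is
$\lambda\geq0$ with
$$\Phi_{n,\lambda}(e_*)-\lambda nD\geq J_\lambda(\QQ_n)-\lambda nD
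\geq nR(D;\QQ,M)-\kappa-1.$$
Lemma 4 and (\ref{eq:use}) now give a constant $c$ such that every $C$ with
$\log M(C)\leq nR(D;\QQ,M)-c\log n$ has error probability at least
$n^{-c}2^{-nh(\QQ\|P)}$. Optimizing over the $\QQ$ with
$R(D;\QQ,M)>R+c\eta_n$ proves (a). \qed

\subsection{The direct part}

A codeword may be cheap because it exploits dependence between two parts of the
source word. Such a codeword cannot be cut without loss. We bound the loss by a
pointwise mutual information between the two parts. When that information is
large, we cut the source word instead, and gain in the probability estimate.

Lemma 5 supplies the distributions for this argument. Its part (iii) is modeled
on Theorem 2 of Vereshchagin and Vit\'anyi \cite{vv}, with $-\log\mu_k$ in the
role of Kolmogorov complexity. The construction here is finite and uses no
algorithmic information theory.

\head{Lemma 5.}
For each $n\geq2$ there are distributions $\mu_k,q_k,g_k$ on $A^k$,
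$1\leq k\leq n$, and a number $\Gamma=O(\log n)$, with the following properties.
Each $q_k$ is positive, and $\mu_k(u)>0$ whenever $P(u)>0$. Omitting the
subscript that indicates length, put
$$L(y)=\log\frac{M(y)}{q(y)},\qquad L'(y)=\log\frac{M(y)}{g(y)},\qquad
\Delta(u)=\log\frac{\mu(u)}{P(u)}+\Gamma,$$
$$V_\lambda(u)=\min_y\big[L(y)+\lambda d(u,y)\big],\qquad
\imath(u',u'')=\log\frac{\mu(u'u'')}{\mu(u')\mu(u'')}.$$
\begin{itemize}
\item[(i)] If $u\in A^k$ and $P(u)>0$, then $\Delta(u)\geq0$ and, for all
$\lambda\geq0$,
$$V_\lambda(u)\leq k\,\phi_\lambda(\Delta(u)/k)+O(\log n).$$
\item[(ii)] For nonempty words $z',z''$ of total length at most $n$,
$$L(z'z'')\leq L'(z')+L'(z'')+O(\log n).$$
\item[(iii)] Let $u=u'u''$ and $y=y'y''$ in $A^k$ be cut at the same place into
nonempty words, and let $P(u)>0$. There are words $z',z''$ with
$d(u',z')=d(u',y')$, $d(u'',z'')=d(u'',y'')$ and
$$L'(z')+L'(z'')\leq L(y)+\imath(u',u'')+O(\log n).$$
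\end{itemize}

\noindent{\em Proof.}
{\em Step 1: Initial distributions.} Choose a constant $c_2$ with
$|\log M(y)|+\log(2n|A|^n)\leq c_2n$ whenever $|y|\leq n$. Let $\rho_0$ be the
least positive value of $\rho$, and let $\Lambda=\lceil3c_2n/\rho_0\rceil$.
Consider the $N_0=O(n^3)$ pairs $(\lambda,e)$ in which $\lambda\in[0,\Lambda]$ is
a multiple of $1/n$ and $e\in\{0,1,\ldots,\lceil\kappa n\rceil\}$.

For each $k\leq n$ and each such pair, take the distribution $q$ in
(\ref{eq:saddle}), and let
$$S_{k,\lambda,e}=\{u\in A^k:\ \ell_q(u)>\Phi_{k,\lambda}(e)\}.$$
Then $P_k(S_{k,\lambda,e})<2^{-e}$, since otherwise $P_k$ conditioned on this set
would violate the first inequality in (\ref{eq:saddle}). For
$e=\lceil\kappa n\rceil$ the set has probability zero, by (P3). Apply
Lemma~1(ii) to $F_\lambda$ and $q$ to obtain $\hat q_{k,\lambda,e}$.

Let $q_k^0$ be the mixture giving weight $1/2$ to the uniform distribution and
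weight $1/(2N_0)$ to each $\hat q_{k,\lambda,e}$. Also let
$$\mu_k^0(u)=\frac{P(u)}{N_0+1}\Big[1+\sum_{(\lambda,e)}2^e\,
{\bf1}\{u\in S_{k,\lambda,e}\}\Big].$$
This has total mass at most one.

\smallskip
{\em Step 2: Induction on the length.} Give each pair $(u,y)\in A^j\times A^j$
the label $(d(u,y),\lfloor\log M(y)\rfloor)$. The first entry depends only on
the joint type of the pair. So for each $j\leq n$ there are at most
$N_1=n^{O(1)}$ labels. Let $F^\sigma(u,y)$ be the indicator that the label is
$\sigma$.

Once $\mu_j$ is defined, let $g_{j,\sigma}$ be a maximizer in Lemma~1(i) for
$\mu_j$ and $F^\sigma$, and put $f_{j,\sigma}=F^\sigma g_{j,\sigma}$. Define
$$T_{j,\sigma}(u,y)=\frac{\mu_j(u)F^\sigma(u,y)}{f_{j,\sigma}(u)},$$
with value zero when the numerator vanishes. By Lemma~1(i),
$\sum_uT_{j,\sigma}(u,y)\leq1$ for every $y$. Let $g_j$ be the average, over
$\sigma$, of the distributions given by Lemma~1(ii) for $F^\sigma$ and
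$g_{j,\sigma}$.

Suppose $\mu_1,\ldots,\mu_{k-1}$ have been defined; for $k=1$ nothing is needed.
Set
$$q_k=\frac1k\Big[q_k^0+\sum_{j=1}^{k-1}g_j\times g_{k-j}\Big].$$
For $1\leq j<k$ and labels $\sigma',\sigma''$ at lengths $j$ and $k-j$, the
function
$$\nu_{j,\sigma',\sigma''}(u'u'')=\sum_{y',y''}q_k(y'y'')\,
T_{j,\sigma'}(u',y')\,T_{k-j,\sigma''}(u'',y'')$$
has total mass at most one. We may therefore choose a distribution $\mu_k$ with
$$\mu_k\ \geq\ \frac12\mu_k^0+\frac1{2nN_1^2}
\sum_{j,\sigma',\sigma''}\nu_{j,\sigma',\sigma''}.$$
This completes the construction. Put $\Gamma=\log(4(N_0+1))+c_0$.

\smallskip
{\em Step 3: Verification.} Let $P(u)>0$. Since $\mu_k\geq\mu_k^0/2$, we have
$\Delta(u)-c_0\geq1$, and $u\in S_{k,\lambda,e}$ implies $\Delta(u)-c_0\geq e+1$.
So, with $e=\min\{\lfloor\Delta(u)-c_0\rfloor,\lceil\kappa n\rceil\}$, the word
$u$ lies outside $S_{k,\lambda,e}$ for every $\lambda$ in the grid. As
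$q_k\geq n^{-O(1)}\hat q_{k,\lambda,e}$, Lemmas 1(ii) and 2 give
$$V_\lambda(u)\leq\Phi_{k,\lambda}(e)+O(\log n)
\leq k\,\phi_\lambda(\Delta(u)/k)+O(\log n).$$
This is (i) on the grid. Increasing $\lambda$ by at most $1/n$ increases
$V_\lambda(u)$ by at most $\Dmax$, and does not decrease $\phi_\lambda$. So (i)
holds on $[0,\Lambda]$. Since $|L|\leq c_2n$, for $\lambda\geq\Lambda$ every
minimizer in $V_\lambda(u)$ has zero distortion. Thus $V_\lambda(u)$ is constant
for $\lambda\geq\Lambda$, and (i) holds there too.

Part (ii) follows from (M) and $q_k\geq(g_j\times g_{k-j})/n$.

For (iii), let $j=|u'|$, and let $\sigma',\sigma''$ be the labels of $(u',y')$
and $(u'',y'')$. Both $u'$ and $u''$ have positive probability under $P$, hence
under $\mu$. Keeping only the term $y$ in $\nu_{j,\sigma',\sigma''}(u)$ gives
$$f_{j,\sigma'}(u')\,f_{k-j,\sigma''}(u'')\geq n^{-O(1)}\,q_k(y)\,
2^{-\imath(u',u'')}.$$
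By the definition of $g_j$, there is $z'$ such that $(u',z')$ has label $\sigma'$
and $g_j(z')\geq n^{-O(1)}f_{j,\sigma'}(u')$. Choose $z''$ likewise. Equality of
the labels gives the required distortions, and also
$M(z')M(z'')\leq4M(y')M(y'')\leq4KM(y)$. Part (iii) follows. \qed

\head{Lemma 6.}
In the setting of Lemma 5, let $u\in A^k$ have $P(u)>0$. Suppose that
$\theta\geq0$ and that $\imath(u',u'')\leq\theta$ for every cut of $u$ into two
nonempty words. Let $y^+$ and $y^-$ both attain $V_\lambda(u)$. For
$0\leq j\leq k$, let $y^{(j)}$ consist of the first $j$ letters of $y^+$ and the
last $k-j$ letters of $y^-$. Then there is a word $z$ with
$$d(u,z)=d(u,y^{(j)}),\qquad
L(z)+\lambda d(u,z)\leq V_\lambda(u)+2\theta+O(\log n).$$

\noindent{\em Proof.}
For $j=0$ or $j=k$ take $z=y^{(j)}$. Otherwise apply Lemma~5(iii) at the cut $j$
to $y^+$ and to $y^-$, obtaining $z_+',z_+''$ and $z_-',z_-''$. Put $z=z_+'z_-''$
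and $\tilde z=z_-'z_+''$. Then $d(u,z)=d(u,y^{(j)})$, and
$d(u,z)+d(u,\tilde z)=d(u,y^+)+d(u,y^-)$. By Lemma~5(ii),
$$[L(z)+\lambda d(u,z)]+[L(\tilde z)+\lambda d(u,\tilde z)]
\leq2V_\lambda(u)+2\theta+O(\log n).$$
The second bracket is at least $V_\lambda(u)$. \qed

\head{Proof of (b).}
{\em The covering sets.} Generate a random word in $A^n$ as follows. Choose $m$
uniformly from $\{1,\ldots,n\}$. Choose uniformly a partition of
$\{1,\ldots,n\}$ into $m$ nonempty intervals, and fill them independently from
the distributions $q_k$ of the appropriate lengths. Finally, replace the result
by a word chosen uniformly among those differing from it in at most
$\lceil\Dmax/\rho_0\rceil$ places. Let $q^*$ be the law of the final word, and
define
$$L^*(y)=\log\frac{M(y)}{q^*(y)},\qquad C(R')=\{y\in A^n:L^*(y)\leq nR'\}.$$
Then $M(C(R'))\leq2^{nR'}$ for every $R'$.

\smallskip
{\em Cutting a source word.} Fix $\theta\geq0$ and $x\in A^n$ with $P(x)>0$.
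Start with the single piece $x$. As long as some piece has a cut $u'u''$ with
$\imath(u',u'')>\theta$, make that cut. This ends with $x=u_1\cdots u_m$, where
every $u_i$ satisfies the hypothesis of Lemma 6, and
$$\prod_i\mu(u_i)\leq2^{-(m-1)\theta}\mu_n(x).$$
Put $\bar e=\sum_i\Delta(u_i)$. By (P1), for any sufficiently large constant $b$,
\begin{equation}\label{eq:gain}
\bar e\ \leq\ \log\frac{\mu_n(x)}{P(x)}-(m-1)\theta+bm\log n.
\end{equation}

{\em Finding its codeword.} Let $G(\lambda)=\sum_iV_\lambda(u_i)-\lambda nD$.
Lemma~5(i), the concavity of $\phi_\lambda$ and (\ref{eq:weak}) give, for all
$\lambda\geq0$,
\begin{equation}\label{eq:G}
G(\lambda)\leq nR^*(\bar e/n,D)+O(m\log n).
\end{equation}
The function $G$ is concave, piecewise linear and eventually nonincreasing. Fix
a maximizer $\lambda\geq0$. Among the words attaining $V_\lambda(u_i)$, let
$y_i^-$ have the least distortion and $y_i^+$ the greatest. The right derivative
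of $G$ at $\lambda$ is nonpositive, so $\sum_id(u_i,y_i^-)\leq nD$.

We claim that there are words $z_1,\ldots,z_m$ with
\begin{equation}\label{eq:z}
\sum_id(u_i,z_i)\leq nD+\Dmax,\qquad\sum_iL(z_i)\leq G(\lambda)+2\theta+O(\log n).
\end{equation}
If $\lambda=0$, take $z_i=y_i^-$. If $\lambda>0$, the left derivative of $G$ is
nonnegative, so $\sum_id(u_i,y_i^+)\geq nD$. Change $y_1^-\cdots y_m^-$ into
$y_1^+\cdots y_m^+$ one letter at a time, from left to right. Each step changes
the distortion by at most $\Dmax$, so at some stage it lies in $[nD,nD+\Dmax]$.
At that stage all pieces but at most one equal $y_i^+$ or $y_i^-$. Replace the
remaining piece by the word given by Lemma 6. The resulting words have the same
total distortion, and satisfy
$$\sum_i\big[L(z_i)+\lambda d(u_i,z_i)\big]\leq\sum_iV_\lambda(u_i)+2\theta+O(\log n).$$
Since the total distortion is at least $nD$, (\ref{eq:z}) follows.

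In $z_1\cdots z_m$, replace letters of positive distortion by letters of zero
distortion until the total is at most $nD$. This takes at most
$\lceil\Dmax/\rho_0\rceil$ changes. The resulting word $y$ has
$$q^*(y)\geq n^{-m-O(1)}\prod_iq(z_i),\qquad\log M(y)\leq\sum_i\log M(z_i)+O(m).$$
By (\ref{eq:G}) and (\ref{eq:z}), we have found $y$ with $d(x,y)\leq nD$ and
\begin{equation}\label{eq:cost}
L^*(y)\leq nR^*(\bar e/n,D)+2\theta+bm\log n.
\end{equation}
Here we fix one constant $b$, independent of $\theta$, that serves in both
(\ref{eq:gain}) and (\ref{eq:cost}).

\smallskip
{\em The error probability.} Take $\theta=(s+1)b\log n$ and
$R'=R+(2s+3)b\eta_n$. Suppose that $P(x)>0$ and $x\notin[C(R')]_D$, and put
$r=(m-1)b\eta_n$. The word $y$ in (\ref{eq:cost}) has $L^*(y)>nR'$, so
$R^*(\bar e/n,D)>R-r$. By the definitions of $R^*$ and $E^*$, this implies
$\bar e\geq nE^*(R-r,D)$. Now (\ref{eq:gain}) gives
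$$\log\frac{\mu_n(x)}{P(x)}\ \geq\ n\big[E^*(R-r,D)+sr\big]-b\log n\ \geq\
nE_s(R,D)-b\log n.$$
Thus $P(x)\leq n^b2^{-nE_s(R,D)}\mu_n(x)$ for every uncovered $x$. Summing over
$x$ proves (b) for any $c\geq5b$. \qed

\subsection{The remaining statements}

\noindent{\em Proof of (c).}
Suppose $\limsup_n\frac1n\log M(C_n)\leq R$ and $R(D;\QQ,M)>R$. By (a), the error
probability of $C_n$ is eventually at least $n^{-c}2^{-nh(\QQ\|P)}$. Hence
$E(R,D)\leq E^*(R,D)$.

For the reverse inequality take $s=\eta_n^{-1/2}$ and $\zeta=(\kappa+c+1)/s$.
Considering $r\leq\zeta$ and $r>\zeta$ separately gives
$E_s(R+\zeta,D)\geq\min\{E^*(R,D),\kappa+c+1\}$. If $E^*(R,D)$ is finite, it is
at most $\kappa$, and (b) yields
\begin{equation}\label{eq:allrates}
\eps_n\big(R+(\kappa+2c+1)\sqrt{\eta_n},\,D\big)\leq n^c\,2^{-nE^*(R,D)}.
\end{equation}
If it is infinite, (b) shows that the left side is less than $K^{-n}$, and so it
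is zero by (P3). Thus (\ref{eq:allrates}) holds in all cases, and
$E(R,D)\geq E^*(R,D)$. \qed

\head{Proof of (d).}
The lower bound on $\eps_n(R_n,D)$ follows from (a) and regularity. For the
upper bound, regularity and $E^*\geq0$ give an $s\geq1$ such that
$E^*(R-r,D)\geq E^*(R,D)-sr$ for all $r\geq0$. Since $E^*$ is nondecreasing, it
follows that $E_s(R',D)\geq E^*(R,D)-s|R'-R|$ for all $R'$. Apply (b) at
$R'=R_n-cs\eta_n$. \qed

\medskip
Corollaries 1 and 3 are the cases $M\equiv1$ and $M=P$ of the theorem.

\head{Proof of Remark 2.}
Take $c'=\max\{\kappa,c_0\}$. The left inequality in (\ref{eq:approx}) follows
from (\ref{eq:fekete}). For the right one, (\ref{eq:dual}), Lemma 2 and
(\ref{eq:weak}) give
$R_k(D;Q)\leq kR^*\big((H(Q\|P_k)+c_0)/k,D\big)+c_0$ for all $Q\ll P_k$. If
$R_k(D;Q)>kR+c_0$, it follows that $E^*(R,D)\leq(H(Q\|P_k)+c_0)/k$. \qed

\head{Proof of Remark 3.}
For $N,i\geq1$, consider the hidden Markov formula with $N$ states in which every
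initial, transition and emission parameter is a multiple of $2^{-i}$ in $[0,1]$.
No normalization is required. Each choice of parameters defines a measure $W$ on
$A^n$. Divide the weight $2^{-N-i}$ equally among these choices, and call each
share $\omega(W)$. Let $C_W$ minimize the $W$-measure of the uncovered set,
subject to $M(C_W)\leq\omega(W)2^{nR}$. The union $C_n$ of all the $C_W$ has mass
at most $2^{nR}$.

Given $P$, round its parameters up to multiples of $2^{-i}$, with
$i=\lceil\log n\rceil$. With constants depending on $P$, the resulting $W$
satisfies $P_n\leq W\leq O(1)P_n$ and $\omega(W)\geq n^{-O(1)}$. The error
probability of $C_n$ is therefore at most $O(1)\,\eps_n(R-O(\eta_n),D)$. It is at
least $\eps_n(R,D)$, and (d) applies to both bounds. \qed

\head{Proof of Corollary 2.}
Let $\QQ^\alpha$ be the symmetric chain that changes state with probability
$\alpha$. We use the following fact from Gray \cite{gray}. If
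$\delta\leq D_c(\alpha)$, then for every $k$ there is a distribution $q$ on
$\{0,1\}^k$ whose image under a memoryless binary symmetric channel with
crossover probability $\delta$ is $\QQ_k^\alpha$.

For $\alpha<\alpha'<1/2$, the Shannon lower bound gives
$R(D;\QQ^{\alpha'})\geq H_2(\alpha')-H_2(D)>R$, while
$h(\QQ^{\alpha'}\|P)=H_2(\alpha'\|p)$. Hence $E^*(R,D)\leq H_2(\alpha\|p)$.

Conversely, suppose $h(\QQ\|P)<H_2(\alpha\|p)$, and let $f=\QQ(X_1\neq X_2)$. The
entropy rate of $\QQ$ is at most $H_2(f)$, so $H_2(f\|p)\leq h(\QQ\|P)$. Therefore
$f<\alpha$, and
$$-\EE_\QQ\log\QQ^\alpha(X_1^k)\leq1+kH_2(\alpha).$$
Given $\lambda\geq0$, put $\delta=1/(1+2^\lambda)$. If $\delta\leq D_c(\alpha)$,
Gray's distribution has $F_\lambda q=(1-\delta)^{-k}\QQ_k^\alpha$, and so
$$J_\lambda(\QQ_k)\leq1+k\big[H_2(\alpha)+\log(1-\delta)\big].$$
Since $\log(1-\delta)-\lambda D=(1-D)\log(1-\delta)+D\log\delta\leq-H_2(D)$, this
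gives $J_\lambda(\QQ_k)-\lambda kD\leq1+kR$. If $\delta>D_c(\alpha)$, monotonicity
in $\lambda$ and the hypothesis on $D$ give
$$J_\lambda(\QQ_k)\leq1+k\big[H_2(\alpha)+\log(1-D_c(\alpha))\big]\leq1+kR.$$
By (\ref{eq:dual}), $R(D;\QQ)\leq R$. We conclude that
$E^*(R,D)=H_2(\alpha\|p)$.

The hypotheses persist under small changes of $\alpha$, and $H_2'(\alpha)>0$. So
$E^*(\cdot,D)$ is differentiable at $R$, and (d) applies. \qed

\end{document}
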